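# A Short Proof of the Reduction Theorems for Multi-Valued ATL\* over Finite Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logic mv-ATL$^*_\to$ of Jamroga, Konikowska, Kurpiewski and Penczek evaluates strategic abilities in a finite lattice, and has an implication that compares truth values. Their main results concern homomorphisms between finite lattices with at least two elements. Such a map always preserves the values of implication-free formulas, and it preserves the values of all formulas exactly when it is injective. Moreover, over distributive lattices, model checking of the whole language reduces to classical model checking, with overhead linear in each of the model, the formula and the lattice. We derive all of this from one induction with two cases, by applying a set of homomorphisms simultaneously. For distributive lattices, the proof also gives a model-independent translation of the whole language into ATL\*, of linear size when subformulas are shared.

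## 1. Introduction

In alternating-time temporal logic ATL\* [1], the formula $\langle\!\langle A\rangle\!\rangle\gamma$ says that coalition $A$ can guarantee the temporal property $\gamma$. Jamroga, Konikowska, Kurpiewski and Penczek [8], extending [9], interpret such formulas in a finite lattice. They also add a connective $\alpha\to\beta$, which tests whether the value of $\alpha$ is at most that of $\beta$. Their central question is when verification can be moved to a smaller lattice, and ultimately to the two classical values. We give a simpler proof of their answer.

### 1.1. Implication: Where is the difficulty?

The standard method applies a homomorphism $f$ to the values in the model and leaves the formula alone. Implication defeats it, because $f(a)\le f(b)$ need not imply $a\le b$. The development in [8] therefore has four stages:

- an auxiliary lemma and a seven-case induction for implication-free formulas (Lemma 5.3 and Theorem 5.4, the Reduction Theorem);
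- an analysis of comparable and incomparable values, with two further inductions, to find the maps that work for all formulas (Lemma 5.11 and Theorem 5.12);
- another induction, giving a sufficient condition for a single formula (Theorem 5.14);
- a recursive, model-dependent algorithm for the remaining instances (Theorem 5.17).

However, an inequality that one homomorphism fails to detect may be detected by another. If a set $F$ of homomorphisms separates the truth values, then
$$a\le b\quad\text{iff}\quad f(a)\le f(b)\text{ for all }f\in F.$$
So we translate an implication into a conjunction of implications, one for each member of $F$. The four stages then become instances of one lemma.

### 1.2. Technical contribution and outline

All lattices are finite and have at least two elements. We prove the following.

1. For arbitrary such lattices, distributive or not, a homomorphism preserves the values of all implication-free formulas. It preserves the values of all formulas in all models iff it is injective. We also determine exactly when it preserves the values of a given formula and its subformulas in a given model (Theorem 5.3).
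2. For a distributive lattice $L$, model checking of the whole language reduces to classical ATL\* model checking in time $O(|M|\cdot|\varphi|\cdot|L|)$, with lattice operations at unit cost. The reduction uses classical formulas that do not depend on the model $M$ (Theorem 5.5).

The exact criterion in point 1 and the model independence in point 2 go beyond [8]. For implication-free formulas, our argument is the familiar one from [8, 10], stated once for all operators. The simplification comes from treating implication within that same induction, so that the other three stages need no separate development. No result of [8] is used.

Sections 2–4 recall the setting. Section 5 contains the proof, Section 6 covers imperfect information, and Section 7 concludes.

### 1.3. Related work

Konikowska and Penczek [10] used bound-preserving maps to reduce multi-valued CTL\* to classical CTL\*. Reductions through join-irreducible elements were developed by Chechik et al. [4], Gurfinkel and Chechik [7], and Bruns and Godefroid [3]. They rest on Birkhoff's representation of finite distributive lattices [5], and we reprove the part that we need.

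Our translation has two close precedents. Fitting [6] describes Heyting-valued modal models by a family of experts, where one expert's verdict on an implication depends on the verdicts of others. Our clause for implication is an analogue in which every expert is consulted. Badia, Caicedo and Noguera [2], building on work of Thomason, translate finitely-valued modal logics into classical modal logic using indexed copies of the atoms and a simultaneous induction. We use the same device. Their indices are exact truth values, and their modal clauses enumerate sets of values. Indexing by homomorphisms lets us leave all temporal and strategic operators unchanged.

## 2. How to model strategic abilities

We first fix the part of a model that does not involve truth values.

**Definition 2.1 (Frame).** A *frame* consists of finite nonempty sets of agents $\mathrm{Agt}$, states $St$ and actions, a nonempty set of available actions for each agent and state, and a transition function. The latter assigns a successor to each state and each tuple of actions available there.

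A *path* $\lambda$ is an infinite sequence of states linked by transitions. We write $\lambda[0]$ for its first state, and $\lambda_{\ge i}$ for its suffix from position $i$.

A *strategy* selects an available action for an agent, as a function of the history or, in the memoryless variant, of the current state. Fix either variant. For $A\subseteq\mathrm{Agt}$, let $\Sigma_A$ be the set of tuples of strategies for the members of $A$. For $s\in\Sigma_A$, let $out(q,s)$ be the set of paths from $q$ that can arise when $A$ follows $s$. We use only the fact that these sets are determined by the frame.

## 3. Domains of truth values

This section records two elementary facts about lattices.

### 3.1. Homomorphisms

In a finite lattice, every family of elements has a join $\bigvee$ and a meet $\bigwedge$, however large its index set. The empty join is $\bot$ and the empty meet is $\top$. We write $\mathbf 2$ for the lattice $\{\bot<\top\}$.

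As in [8], a *homomorphism* $f:L\to K$ is a map preserving arbitrary joins and meets. In particular, it is monotone and preserves $\bot$ and $\top$. We do not require $K$ to be a sublattice of $L$. Excluding one-element lattices loses nothing, since every preservation statement is trivially true for a one-element target.

**Definition 3.1.** Let $F$ be a nonempty set of homomorphisms from $L$ to $K$.

- $F$ is *separating* if, whenever $a\ne b$, some $f\in F$ has $f(a)\ne f(b)$.
- $F$ *reflects* the pair $(a,b)$ if the condition "$f(a)\le f(b)$ for all $f\in F$" implies $a\le b$.

**Lemma 3.2.** $F$ is separating iff it reflects every pair.

*Proof.* Let $F$ be separating, and let $f(a)\le f(b)$ for all $f\in F$. Then $f(a\wedge b)=f(a)$ for all $f\in F$, so $a\wedge b=a$, that is, $a\le b$. Conversely, if $F$ reflects every pair and $f(a)=f(b)$ for all $f\in F$, then $a\le b\le a$. ∎

### 3.2. Join-irreducible elements

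An element $\ell\ne\bot$ is *join-irreducible* if $\ell=x\vee y$ implies $\ell\in\{x,y\}$. Let $J$ be the set of these elements. For $\ell\in J$, the *threshold map* $f_\ell:L\to\mathbf 2$ is defined by $f_\ell(x)=\top$ iff $\ell\le x$.

**Lemma 3.3 (Birkhoff).** Let $L$ be finite and distributive. Every $x\in L$ satisfies
$$x=\bigvee\{\ell\in J:\ell\le x\},\tag{1}$$
and $\{f_\ell:\ell\in J\}$ is a separating set of homomorphisms.

*Proof.* Equation (1) is clear if $x=\bot$ or $x\in J$. Any other $x$ is the join of two strictly smaller elements, so (1) follows by induction along the order. By (1), the values $f_\ell(x)$ determine $x$, which gives separation.

Let $X\subseteq L$ and $\ell\in J$. We have $\ell\le\bigwedge X$ iff $\ell\le x$ for all $x\in X$, so $f_\ell$ preserves meets. If $\ell\le\bigvee X$, distributivity gives $\ell=\bigvee_{x\in X}(\ell\wedge x)$. By irreducibility, $\ell=\ell\wedge x\le x$ for some $x\in X$. The converse is immediate, so $f_\ell$ preserves joins. ∎

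## 4. The multi-valued logic mv-ATL$^*_\to$

We now recall the logic of [8].

### 4.1. Syntax

An *atom* $p$ is an atomic proposition or a truth constant. State formulas $\varphi$ and path formulas $\gamma$ are given by
$$\varphi::=p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\varphi\to\varphi\mid\langle\!\langle A\rangle\!\rangle\gamma\mid[\![A]\!]\gamma,$$
$$\gamma::=\varphi\mid\gamma\wedge\gamma\mid\gamma\vee\gamma\mid\mathsf X\gamma\mid\gamma\,\mathsf U\,\gamma\mid\gamma\,\mathsf W\,\gamma.$$
We regard the passage from a state formula to a path formula as an unwritten unary operator. Every formula counts among its own subformulas.

### 4.2. Semantics

A *model* $M$ over $L$ is a frame with a value $V(p,q)\in L$ for every atom $p$ and state $q$. For constants, this value does not depend on $q$. Below, $\xi$ is a state or a path, according to the type of the formula, and the subscript $M$ is omitted.

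Atoms and implications are evaluated by
$$[p]_q=V(p,q),\qquad[\alpha\to\beta]_q=\begin{cases}\top&\text{if }[\alpha]_q\le[\beta]_q,\\ \bot&\text{otherwise.}\end{cases}$$
We call the remaining rules the *lattice clauses*:
$$\begin{aligned}
[\psi_1\wedge\psi_2]_\xi&=[\psi_1]_\xi\wedge[\psi_2]_\xi,\qquad [\psi_1\vee\psi_2]_\xi=[\psi_1]_\xi\vee[\psi_2]_\xi,\\
[\varphi]_\lambda&=[\varphi]_{\lambda[0]},\qquad [\mathsf X\gamma]_\lambda=[\gamma]_{\lambda_{\ge1}},\\
[\gamma_1\mathsf U\gamma_2]_\lambda&=\bigvee_{i\ge0}\Big([\gamma_2]_{\lambda_{\ge i}}\wedge\bigwedge_{j<i}[\gamma_1]_{\lambda_{\ge j}}\Big),\\
[\gamma_1\mathsf W\gamma_2]_\lambda&=\Big(\bigwedge_{i\ge0}[\gamma_1]_{\lambda_{\ge i}}\Big)\vee\bigvee_{i\ge0}\Big([\gamma_2]_{\lambda_{\ge i}}\wedge\bigwedge_{j<i}[\gamma_1]_{\lambda_{\ge j}}\Big),\\
[\langle\!\langle A\rangle\!\rangle\gamma]_q&=\bigvee_{s\in\Sigma_A}\ \bigwedge_{\lambda\in out(q,s)}[\gamma]_\lambda,\\
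[\,[\![A]\!]\gamma\,]_q&=\bigwedge_{s\in\Sigma_A}\ \bigvee_{\lambda\in out(q,s)}[\gamma]_\lambda.
\end{aligned}$$
Each right-hand side is built from values of immediate subformulas by joins and meets. Its index sets and evaluation points depend on neither the lattice nor the valuation.

(In [8], the term for $\gamma_2$ is printed inside the meet over $j<i$, which is empty for $i=0$. We use the intended reading, which agrees with ATL\*.)

Over $\mathbf 2$, joins and meets are existential and universal quantifiers, and $\to$ is material implication. The clauses are then those of classical ATL\*, with weak until $\mathsf W$ and the dual modality $[\![A]\!]=\neg\langle\!\langle A\rangle\!\rangle\neg$ counted as symbols of that language. In this case we write $M,\xi\models\psi$ for $[\psi]_{M,\xi}=\top$.

## 5. Model checking mv-ATL$^*_\to$

We prove one lemma about sets of homomorphisms. We then apply it to a single map, and to the set of threshold maps.

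### 5.1. Translating along several maps at once

Let $F$ be a nonempty set of homomorphisms from $L$ to $K$. It is finite, because the lattices are.

**Definition 5.1 (Translation).** For each atom $p$ and each $f\in F$, take a new atom $p^f$. Given a model $M$ over $L$, let $M^F$ be the model over $K$ with the same frame and the valuation
$$V^F(p^f,q)=f(V(p,q)).$$
Extend $p\mapsto p^f$ to all formulas by letting it commute with every operator other than implication, and setting
$$(\alpha\to\beta)^f=\bigwedge_{g\in F}(\alpha^g\to\beta^g).$$
A formula $\psi$ is *preserved in $M$* if
$$[\psi^f]_{M^F,\xi}=f([\psi]_{M,\xi})\quad\text{for all }f\in F\text{ and all }\xi.\tag{2}$$

**Lemma 5.2.** For any model $M$ over $L$ and any state or path formula $\varphi$, the following are equivalent:

1. Every subformula of $\varphi$ is preserved in $M$.
2. $F$ reflects $([\alpha]_{M,q},[\beta]_{M,q})$ for every subformula $\alpha\to\beta$ of $\varphi$ and every state $q$.

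*Proof.* Atoms are preserved by definition. Let $\psi$ be a compound formula whose immediate subformulas are preserved.

*Case 1: $\psi$ is evaluated by a lattice clause.* Apply $f$ to that clause in $M$. The map passes through all joins and meets, and by hypothesis it turns each value $[\chi]_{M,\xi'}$ of an immediate subformula into $[\chi^f]_{M^F,\xi'}$. As the two models have the same frame, the resulting expression is the clause for $\psi^f$ in $M^F$. Hence $\psi$ is preserved.

*Case 2: $\psi=\alpha\to\beta$.* Fix a state $q$, and put $a=[\alpha]_{M,q}$ and $b=[\beta]_{M,q}$. Both sides of (2) lie in $\{\bot,\top\}$. By hypothesis, the left side is $\top$ iff $g(a)\le g(b)$ for all $g\in F$. The right side is $\top$ iff $a\le b$. The second condition implies the first by monotonicity, so the two sides agree exactly when $F$ reflects $(a,b)$.

Thus statement 2 implies statement 1 by structural induction, and statement 1 implies statement 2 by Case 2. ∎

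### 5.2. One map: The reduction theorem and its limits

Given a homomorphism $f:L\to K$, let $f(M)$ be $M$ with its valuation $V$ replaced by $f\circ V$. A formula $\varphi$ satisfies the *translation condition* in $M$ if
$$[\varphi]_{f(M),\xi}=f([\varphi]_{M,\xi})\quad\text{for all }\xi.$$
In [8] this is written in an equivalent form: $[\varphi]_{M,\xi}\in f^{-1}(x)$ iff $[\varphi]_{f(M),\xi}=x$.

**Theorem 5.3 (Reduction theorem).** Let $f:L\to K$ be a homomorphism between finite lattices with at least two elements.

(a) Every implication-free state or path formula satisfies the translation condition in every model over $L$.

(b) All subformulas of $\varphi$ satisfy the condition in $M$ iff, for every subformula $\alpha\to\beta$ of $\varphi$ and every state $q$,
$$f([\alpha]_{M,q})\le f([\beta]_{M,q})\quad\text{implies}\quad[\alpha]_{M,q}\le[\beta]_{M,q}.$$

(c) All formulas satisfy the condition in all models iff $f$ is injective. This holds iff $f$ preserves both strict order and incomparability. If $f$ is not injective, the condition already fails in some model for $p\to p'$, where $p,p'$ are distinct propositions.

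*Proof.* Take $F=\{f\}$. After dropping superscripts, $\psi^f$ is $\psi$ and $M^F$ is $f(M)$. So (b) is Lemma 5.2, and (a) is the case in which there are no implications to check.

If $f$ is injective, the criterion in (b) always holds, by Lemma 3.2. Otherwise, that lemma gives a pair $(a,b)$ which is not reflected. Assign the values $a,b$ to $p,p'$ at some state. By (b), a subformula of $p\to p'$ violates the condition. Since atoms satisfy it, this subformula is $p\to p'$ itself.

Finally, an injective $f$ satisfies $a\le b\iff f(a)\le f(b)$, so it preserves strict order and incomparability. Conversely, a map preserving both is injective, since distinct elements are either strictly ordered or incomparable. ∎

Part (a) is Theorem 5.4 of [8]. Part (c) gives its Lemma 5.11, Theorem 5.12 and Corollary 5.13. In particular, no homomorphism into a smaller lattice works for the whole language.

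**Remark 5.4.** Let $a,b$ be the values of the antecedent and consequent of an implication. The proof of [8, Theorem 5.14] uses the hypothesis that $f(a)>f(b)$ whenever $a>b$ or $a,b$ are incomparable. Under this hypothesis, that theorem is a special case of (b).

Its printed statement has "$a<b$ implies $f(a)<f(b)$" in place of the condition for $a>b$, and that is insufficient. Take $L=\{\bot<u<\top\}$, $f=f_u$, and a proposition $p$ with value $u$ everywhere. The printed hypotheses hold vacuously for $\top\to p$. Yet this formula has value $\bot$ in $M$ and $\top$ in $f(M)$. The same example contradicts [8, Corollary 5.16].

### 5.3. All thresholds: From multi-valued to classical model checking

Now let $L$ be distributive, and take $F=\{f_\ell:\ell\in J\}$. Write $M^*$ for $M^F$ and $\varphi^\ell$ for $\varphi^{f_\ell}$. Thus $M^*$ is a classical model, in which $p^\ell$ means that the value of $p$ is at least $\ell$. The ATL\* formula $\varphi^\ell$ is constructed without reference to $M$.

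For the time bound, we assume that $J$ is supplied with $L$, and that comparisons and binary joins have unit cost. As in [8], a call to the classical model checker returns the set of states satisfying a formula.

**Theorem 5.5 (Reduction to ATL\*).** Let $M$ be a model over a finite distributive lattice $L$. Every formula $\varphi$ of mv-ATL$^*_\to$ satisfies
$$[\varphi]_{M,\xi}=\bigvee\{\ell\in J:\ M^*,\xi\models\varphi^\ell\}.\tag{3}$$
With shared subformulas, the formulas $\varphi^\ell$ have total size $O(|\varphi|\,|J|)$.

For a state formula $\varphi$, its values at all states can be computed by classical model checking calls on the frame of $M$, with formulas of total length $O(|\varphi|\,|J|)$. The time spent outside these calls is $O(|M|\,|\varphi|\,|J|)$.

*Proof.* By Lemmas 3.2 and 3.3, $F$ reflects every pair. Lemma 5.2 therefore gives $M^*,\xi\models\varphi^\ell$ iff $\ell\le[\varphi]_{M,\xi}$. Now (3) follows from (1).

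It remains to count. An occurrence of an atom, or of an operator other than $\to$, contributes one node for each $\ell$. The translation of an implication is the same for every $\ell$, so we store it once, using $2|J|-1$ new nodes. This gives $O(|\varphi|\,|J|)$ nodes. Only the translated implications are shared, and they are state formulas.

Evaluate the state nodes from the leaves upward, as in the usual labelling procedure for ATL\* [1]. An atom or Boolean node takes time $O(|St|)$. A strategic node takes one classical call, in which the maximal state subformulas of its path formula are replaced by fresh propositions labelling their already computed sets of states.

Each path node belongs to exactly one call, which gives the bound on total length. Supplying each call with the frame and its own labels takes time $O(|M|\,|\varphi|\,|J|)$ altogether. The joins in (3) take time $O(|St|\,|J|)$. ∎

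Since $|J|<|L|$, this proves Theorem 5.17 of [8]. If $\varphi$ has no implications, then $\varphi^\ell$ is just $\varphi$ with its atoms renamed. One call for each $\ell$ then suffices, which gives Corollary 5.5 and Theorem 5.6 of [8].

**Example 5.6.** Over $\{\bot<u<\top\}$, the formula $\langle\!\langle1\rangle\!\rangle\mathsf Xp\to\langle\!\langle2\rangle\!\rangle\mathsf Xp$ says that agent 2 can secure $p$ in one step to at least the degree that agent 1 can. In every model, it holds exactly where $M^*$ satisfies
$$\big(\langle\!\langle1\rangle\!\rangle\mathsf Xp^u\to\langle\!\langle2\rangle\!\rangle\mathsf Xp^u\big)\wedge\big(\langle\!\langle1\rangle\!\rangle\mathsf Xp^\top\to\langle\!\langle2\rangle\!\rangle\mathsf Xp^\top\big).$$

**Remark 5.7.** Theorem 5.5 is consistent with the impossibility results of [8], which concern a single map and an unchanged formula. Sharing matters for the size bound: written as a tree, $\varphi^\ell$ can grow exponentially with the nesting depth of implications. Evaluating the shared form takes essentially the same classical work as the recursive algorithm of [8], and we claim no gain in running time.

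## 6. Agents with imperfect information

Suppose that the frame also carries indistinguishability relations, and that $\Sigma_A$ contains only strategies that make the same choice in indistinguishable situations. This set is still determined by the frame.

The subjective reading of ability replaces $out(q,s)$ with the union of the outcome sets from all states that some member of $A$ cannot distinguish from $q$. That set is also determined by the frame.

Theorems 5.3 and 5.5 therefore hold for these variants with the same proofs, provided the classical formulas are read under the corresponding semantics.

## 7. Conclusions

A homomorphism passes through every semantic clause of mv-ATL$^*_\to$ except the comparison of truth values, and a separating set of homomorphisms recovers that comparison. Lemma 5.2 combines these two observations. For a single map, it gives the Reduction Theorem over arbitrary finite lattices, together with its exact limits. For the threshold maps of a finite distributive lattice, it gives the reduction of the whole language to classical ATL\*.
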